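\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Iu}{\mathcal{I}^{u}}
\newcommand{\Iw}{\mathcal{I}^{\omega}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}_n}
\newcommand{\wmax}{\bar\omega_i}
\newcommand{\wmin}{\underline\omega_i}
\newcommand{\thrmax}{\bar\omega_i^{\mathrm{thr}}}
\newcommand{\thrmin}{\underline\omega_i^{\mathrm{thr}}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\thmtitle}[1]{\textit{(#1).}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf A short proof of stability and frequency invariance
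  for receding horizon control of linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper gives a short, self-contained proof of the theorem of
  Zhang and Cort\'es on receding horizon frequency control of
  linearized power networks. As in their work, power injections are
  eventually constant, the synchronized frequency lies strictly inside
  the dead band of each controller, and a closed-loop solution is
  taken as given. Then the state converges to the open-loop
  equilibrium and the input vanishes after a finite time. If the
  initial state is safe and forecasts are correct at the current
  instant, the state also remains safe. The proof rests on two
  observations: the dead band makes the input integrable, and in the
  safe region the reference controller can only shorten a step of the
  prediction model. It uses no invariance principle, no regularity of
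  the feedback, and no discretization error analysis. If, in addition
  to all the above, the forecasts are uniformly bounded, a single
  sampling period keeps the optimization feasible for all time.
\end{abstract}

\section{Introduction}

A power network can be on course to resynchronize after a disturbance
and still lose a generator, because one bus frequency has briefly left
its permitted range. A transient frequency controller has to prevent
such excursions without spoiling synchronization. Zhang and
Cort\'es~\cite{ZC18} proposed one that solves a quadratic program over
a finite horizon at every instant and applies the first input. Their
main result~\cite[Theorem~5.1]{ZC18} says that this feedback achieves
both goals for the linearized swing equations. The feedback depends on
time through a forecast, and its constraints switch with the state, so
it fits poorly with tools designed for regular vector fields. This
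leads us to look for an argument that needs no regularity.

\textit{Literature review:} The paper~\cite{ZC18} omits its proofs.
The only proof known to us is in the journal version~\cite{ZC21},
which treats a broader setting with nonlinear flows, buses without
inertia, and input bounds. It has three parts. Convergence comes from
an energy function and LaSalle's invariance
principle~\cite[Lemma~3.1]{ZC21}. Feasibility comes from comparing a
discrete reference trajectory with an auxiliary continuous-time closed
loop~\cite[Proposition~3.4]{ZC21}. That comparison uses the Lipschitz
continuity of a barrier controller (see~\cite[Proposition~5.1]{ZC19}),
bounds on the auxiliary solution, and the error theorem for Euler's
method. Frequency invariance is reduced to a boundary criterion, which
follows from Nagumo's theorem when solutions are
unique~\cite[Lemma~4.3]{ZC19}. The work~\cite{ZC18b} analyzes a
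different controller for the linearized model, again with LaSalle's
principle and the same criterion.

\textit{Statement of contribution:} We prove all four assertions
of~\cite[Theorem~5.1]{ZC18}, for every closed-loop solution, under the
hypotheses of that paper. These are eventually constant injections, a
synchronized frequency inside the dead bands and, for invariance, a
safe initial state and forecasts that are correct at the current
instant. Each part of the earlier proof gives way to an elementary
inequality. (i)~An active controller removes energy at a rate at least
proportional to its magnitude. The input is therefore integrable, and
the closed loop is a stable linear system with integrable forcing.
(ii)~In the safe region, the reference controller never lengthens a
prediction step. Feasibility for small sampling periods then takes one
induction, with no auxiliary system, Lipschitz estimate, or Euler
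error bound. (iii)~Outside its safe interval, a frequency can only
move back towards it, so invariance follows by integration. With
uniformly bounded forecasts, the same estimates give one sampling
period that works for all time. The proof also covers the distributed
controller of~\cite{ZC18}. We make no claim about the broader setting
of~\cite{ZC21}.

The model, the controllers, and the use of the energy are
from~\cite{ZC18,ZC21,ZC19}. The two-case check that ends our induction
is from the proof of~\cite[Proposition~3.4]{ZC21}. Using an interior
point to turn an energy estimate into an $L^1$ bound is a classical
device for monotone evolution equations, see~\cite{BB72,PS10}. The
decay of a stable linear system under integrable forcing is textbook
material~\cite{DV75}.

\section{Preliminaries}

This section fixes notation and recalls one fact about graphs.

\subsubsection{Notation}
The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual
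vector norms, and $\|\cdot\|_\infty$ also denotes the induced matrix
norm. We write $\top$ for the transpose, $\herm$ for the conjugate
transpose, and $\ones$ for the all-ones vector. Piecewise continuous
functions have finite one-sided limits, so they are bounded on compact
intervals. Cited results of Zhang and Cort\'es are numbered as in the
arXiv versions.

\subsubsection{Algebraic graph theory}
Take a connected graph with $n$ vertices and $m$ arbitrarily oriented
edges. Each row of its incidence matrix $D\in\real^{m\times n}$ has
$1$ at the positive end of an edge, $-1$ at the negative end, and
zeros elsewhere. If $Y_b$ is diagonal and positive definite and
$\theta\in\mathbb{C}^n$, multiplication by $\theta^\herm$ shows that
\begin{equation}\label{eq:laplacian}
  D^\top Y_bD\theta=0 \iff D\theta=0 .
\end{equation}
By connectedness, these $\theta$ are the multiples of $\ones$. The
range of the symmetric matrix $D^\top Y_bD$ thus consists of the
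vectors whose entries sum to zero.

\section{Problem statement}

Here we recall the setting of~\cite{ZC18} and the properties to be
proved.

\subsection{Power network model}
The buses and lines form a connected graph $\mathcal{G}$ as above. The
line flows $f\in\real^m$ and frequency deviations $\omega\in\real^n$
obey
\begin{equation}\label{eq:system}
  \dot f=Y_bD\omega,\qquad
  M\dot\omega=-E\omega-D^\top f+p+u .
\end{equation}
The susceptance, inertia, and damping matrices $Y_b$,
$M=\operatorname{diag}(M_i)$, and $E=\operatorname{diag}(E_i)$ are
diagonal and positive definite, and $p$ is the power injection. The
input acts on a nonempty set of buses $\Iu$, that is,
$u\in\mathbb{U}\triangleq\{u\in\real^n: u_i=0\text{ for
}i\notin\Iu\}$. With $x=(f,\omega)$, we abbreviate~\eqref{eq:system}
as
\[
  \dot x=Ax+B(p+u).
\]
A \emph{solution} is a pair $(x,u)$ on $[0,\infty)$, with $x$ locally
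absolutely continuous, that satisfies~\eqref{eq:system} almost
everywhere.

\begin{assumption}\thmtitle{Eventually constant injection}
  \label{as:injection}
  The function $p$ is piecewise continuous and equals a constant $p^*$
  from some time $\bar t$ on.
\end{assumption}

The ranges of $A$ and $B$ lie in
$\Sub\triangleq\operatorname{range}(Y_bD)\times\real^n$, so the state
stays in $x(0)+\Sub$. To find the equilibrium there, set
$\omega_\infty\triangleq\sum_ip_i^*/\sum_iE_i$. The entries of
$p^*-\omega_\infty E\ones-D^\top f(0)$ sum to zero, so this vector
equals $D^\top Y_bD\theta$ for some $\theta$. Let
$f_\infty\triangleq f(0)+Y_bD\theta$ and
$x_\infty\triangleq(f_\infty,\omega_\infty\ones)$. Then
\begin{equation}\label{eq:equilibrium}
  Ax_\infty+Bp^*=0,\qquad x(0)-x_\infty\in\Sub .
\end{equation}
By~\eqref{eq:laplacian}, all initial states in $x(0)+\Sub$ give the
same $x_\infty$.

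For $z=(\phi,y)\in\mathbb{C}^{m+n}$, define the energy norm by
$\|z\|_e^2\triangleq\phi^\herm Y_b^{-1}\phi+y^\herm My$. Its inner
product satisfies
$\langle z,Az\rangle_e=\phi^\herm Dy-y^\herm D^\top\phi-y^\herm Ey$,
and hence
\begin{equation}\label{eq:energy}
  \operatorname{Re}\langle z,Az\rangle_e=-y^\herm Ey,\qquad
  \langle z,Bu\rangle_e=y^\herm u .
\end{equation}

\subsection{Control goal}
The state should converge to $x_\infty$ while staying in the safe
region
\[
  \Gamma\triangleq\{(f,\omega):\wmin\le\omega_i\le\wmax
  \text{ for all }i\in\Iw\},
\]
where $\Iw\subseteq\Iu$ is the set of targeted buses. Each controller
should also be idle while its frequency is in a dead band
$(\thrmin,\thrmax)$. As in~\cite[Lemma~4.1 and Proposition~4.4]{ZC18},
we assume throughout that
\begin{subequations}\label{eq:thresholds}
  \begin{align}
    &\thrmin<\omega_\infty<\thrmax, && i\in\Iu,\label{eq:interior}\\
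    &\wmin<\thrmin<\thrmax<\wmax, && i\in\Iw.\label{eq:gap}
  \end{align}
\end{subequations}
We let $\delta>0$ be the smallest distance from $\omega_\infty$ to a
threshold in~\eqref{eq:interior}.

\section{Open-loop optimal control}

We first show that a sign condition on the input forces convergence.
We then recall the program of~\cite{ZC18} that imposes this condition,
and study its feasibility.

\subsection{Stability condition}
The condition is that, for every $i\in\Iu$,
\begin{equation}\label{eq:sign}
  u_i\le0\ \text{ if }\omega_i>\thrmin,\qquad
  u_i\ge0\ \text{ if }\omega_i<\thrmax .
\end{equation}
In words, the input is zero in the dead band and elsewhere can only
push towards it.

\begin{lemma}\thmtitle{Integrable input and convergence}
  \label{le:stability}
  Under Assumption~\ref{as:injection}, let $g\triangleq B(p-p^*)$ and
  $r\triangleq\|x(0)-x_\infty\|_e+\int_0^{\bar t}\|g\|_e\,ds$. Every
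  solution that obeys~\eqref{eq:sign} at all times satisfies
  \begin{equation}\label{eq:budget}
    \|x(t)-x_\infty\|_e^2+2\delta\int_0^t\|u\|_1\,ds\le r^2,
    \quad t\ge0,
  \end{equation}
  and $x(t)\to x_\infty$ as $t\to\infty$.
\end{lemma}

\begin{proof}
  Let $z=(\phi,y)=x-x_\infty$, so that $\dot z=Az+Bu+g$
  by~\eqref{eq:equilibrium}. This equation shows that $u$ is locally
  integrable. By~\eqref{eq:sign}, $u_i<0$ implies $y_i\ge\delta$, and
  $u_i>0$ implies $y_i\le-\delta$. Therefore
  \[
    y^\top u\le-\delta\|u\|_1 .
  \]
  Let $W(t)$ be the left side of~\eqref{eq:budget}.
  By~\eqref{eq:energy}, almost everywhere,
  \begin{align*}
    \tfrac12\dot W&=-y^\top Ey+y^\top u+\delta\|u\|_1
    +\langle z,g\rangle_e\\
    &\le\|g\|_e\sqrt W .
  \end{align*}
  So $\frac{d}{dt}\sqrt{W+\varepsilon}\le\|g\|_e$ for every
  $\varepsilon>0$. Integrating and letting $\varepsilon\to0$
  gives~\eqref{eq:budget}. In particular, $Bu+g$ is integrable on
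  $[0,\infty)$.

  Next, all eigenvalues of $A$ on $\Sub$ have negative real part.
  Indeed, suppose that $A\zeta=\lambda\zeta$ for a complex vector
  $\zeta=(Y_bD\theta,\eta)$, with $\operatorname{Re}\lambda\ge0$.
  Then~\eqref{eq:energy} gives $\eta^\herm E\eta\le0$, so $\eta=0$.
  The second block of $A\zeta=\lambda\zeta$ now gives
  $D^\top Y_bD\theta=0$, so $\zeta=0$ by~\eqref{eq:laplacian}.

  Thus the restriction of $e^{At}$ to $\Sub$ is bounded for $t\ge0$
  and tends to zero. Since $z(0)$ and $Bu+g$ lie in $\Sub$, dominated
  convergence yields
  \[
    z(t)=e^{At}z(0)+\int_0^te^{A(t-s)}(Bu+g)(s)\,ds\to0,
  \]
  as claimed.
\end{proof}

The case $u\equiv0$ confirms that $x_\infty$ is the open-loop limit.

\subsection{Convexified finite-horizon problem}
Fix a horizon $\tilde t>0$ and a sampling period $T\in(0,\tilde t\,]$.
Let $N$ be $\tilde t/T$ rounded to an integer, in either direction.
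Unless stated otherwise, $k$ ranges over $0,\dots,N-1$, so that
$kT\le\tilde t$. At time $t$ the controller has a piecewise continuous
forecast $p^{fcst}_t:[t,t+\tilde t\,]\to\real^n$, with samples
$\hat p(k)\triangleq p^{fcst}_t(t+kT)$. Some results use the following
hypothesis.

\begin{assumption}\thmtitle{Correct current value at targeted buses}
  \label{as:forecast}
  The equality $p^{fcst}_{t,i}(t)=p_i(t)$ holds whenever $i\in\Iw$ and
  $t\ge0$.
\end{assumption}

Predictions $\hat x=(\hat f,\hat\omega)$ start at $\hat x(0)=x(t)$ and
follow
\begin{equation}\label{eq:model}
  \hat x(k+1)=\hat x(k)+T\big(A\hat x(k)+B\hat p(k)+B\hat u(k)\big),
\end{equation}
with $\hat u(k)\in\mathbb{U}$. One particular prediction
$(\hat x^\rf,\hat u^\rf)$, specified below, is called the reference.
Given weights $c_i>0$, the program $Q_{cvx}$ minimizes
$\sum_k\sum_{i\in\Iu}c_i\hat u_i(k)^2$ over the predictions that
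satisfy, for all $k$,
\begin{equation}\label{eq:safe}
  \hat x(k+1)\in\Gamma
\end{equation}
and, for all $k$ and $i\in\Iu$,
\begin{equation}\label{eq:pattern}
  \begin{cases}
    \hat\omega_i(k)\ge\thrmax,\ \hat u_i(k)\le0
    &\text{if }\hat\omega_i^\rf(k)\ge\thrmax,\\
    \hat\omega_i(k)\le\thrmin,\ \hat u_i(k)\ge0
    &\text{if }\hat\omega_i^\rf(k)\le\thrmin,\\
    \hat u_i(k)=0&\text{otherwise.}
  \end{cases}
\end{equation}
As a function of the inputs, the cost is a positive definite quadratic
form and the constraints define a polyhedron. So $Q_{cvx}$ has a
unique minimizer $(\hat x^*,\hat u^*)$ whenever it is feasible.

\subsection{Feasibility of the reference trajectory}
For $i\in\Iw$, fix gains $\bar\gamma_i,\underline\gamma_i>0$ and put
\[
  \bar h_i(w)\triangleq\frac{\bar\gamma_i(\wmax-w)}{w-\thrmax},\qquad
  \underline h_i(w)\triangleq
  \frac{\underline\gamma_i(\wmin-w)}{\thrmin-w}.
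\]
Let
$v(k)\triangleq-E\hat\omega^\rf(k)-D^\top\hat f^\rf(k)+\hat p(k)$ be
the net power before control. The reference input is zero for
$i\notin\Iw$. For $i\in\Iw$, with $w=\hat\omega_i^\rf(k)$, it is
defined by
\begin{multline}\label{eq:reference}
  v_i(k)+\hat u_i^\rf(k)\\
  =\begin{cases}
    \min\{v_i(k),\bar h_i(w)\}&\text{if }w>\thrmax,\\
    \max\{v_i(k),\underline h_i(w)\}&\text{if }w<\thrmin,\\
    v_i(k)&\text{otherwise.}
  \end{cases}
\end{multline}
This is~\cite[(11)]{ZC18} with $v_i(k)$ added to both sides. At a
threshold, the quotient there is infinite and the input is zero. By
construction, the reference satisfies~\eqref{eq:pattern}, so
only~\eqref{eq:safe} needs to be checked.

\begin{proposition}\thmtitle{Explicit sampling period for feasibility}
  \label{prop:feasible}
  Let $x(t)\in\Gamma$, and let $R$ bound $\|x(t)\|_\infty$ and all
  $\|\hat p(k)\|_\infty$. Set $L\triangleq\|A\|_\infty+\|B\|_\infty$
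  and $K\triangleq LRe^{L\tilde t}$. The reference is feasible for
  $Q_{cvx}$ if, for every $i\in\Iw$,
  \begin{equation}\label{eq:period}
    T\le\min\Big\{\frac{\wmax-\thrmax}{K+\bar\gamma_i/M_i},\
    \frac{\thrmin-\wmin}{K+\underline\gamma_i/M_i}\Big\}.
  \end{equation}
\end{proposition}

\begin{proof}
  We drop the superscript $\rf$ and show by induction that, for
  $0\le k\le N$,
  \[
    \hat x(k)\in\Gamma,\qquad\|\hat x(k)\|_\infty\le R(1+LT)^k .
  \]
  This holds for $k=0$. Suppose it holds for some $k<N$. Because
  $\hat x(k)\in\Gamma$, we have $\bar h_i(w)\ge0$ in the first case
  of~\eqref{eq:reference} and $\underline h_i(w)\le0$ in the second.
  Hence $|v_i(k)+\hat u_i(k)|\le|v_i(k)|$ at every bus. The input
  therefore lengthens no coordinate of the step~\eqref{eq:model}, and
  \begin{align*}
    \|\hat x(k+1)-\hat x(k)\|_\infty
    &\le T\|A\hat x(k)+B\hat p(k)\|_\infty\\
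    &\le TLR(1+LT)^k\le TK .
  \end{align*}
  This gives the norm bound at $k+1$.

  Now let $i\in\Iw$ and $w=\hat\omega_i(k)$. If $w\le\wmax-TK$, the
  step is too short to cross $\wmax$. Otherwise
  $w-\thrmax>T\bar\gamma_i/M_i$ by~\eqref{eq:period},
  and~\eqref{eq:reference} gives
  \[
    \hat\omega_i(k+1)-w\le
    \frac{T\bar\gamma_i/M_i}{w-\thrmax}\,(\wmax-w)\le\wmax-w .
  \]
  In both cases $\hat\omega_i(k+1)\le\wmax$. The lower bound is
  symmetric, so $\hat x(k+1)\in\Gamma$.
\end{proof}

\section{Centralized and distributed receding horizon feedback}

We now apply these two estimates to the closed loop, first with one
controller for the whole network and then with one per region.

\subsection{Centralized control}
At each time $t$, form $Q_{cvx}$ from $x(t)$ and $p_t^{fcst}$ and
apply
\begin{equation}\label{eq:feedback}
  u(t)=\begin{cases}
    \hat u^*(0)&\text{if $Q_{cvx}$ is feasible,}\\
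    \hat u^\rf(0)&\text{otherwise.}
  \end{cases}
\end{equation}
The first line is the controller of~\cite{ZC18}. The second line only
assigns a value where that controller has none. Every closed-loop
solution in the sense of~\cite{ZC18} is therefore a solution
under~\eqref{eq:feedback}.

\begin{theorem}\thmtitle{Stability and frequency invariance of the
    centralized closed loop}\label{thm:main}
  Let Assumption~\ref{as:injection} and~\eqref{eq:thresholds} hold,
  and let $T\in(0,\tilde t\,]$. Every solution of~\eqref{eq:system}
  under~\eqref{eq:feedback} has the following properties.
  \begin{enumerate}
  \item\label{it:conv} $x(t)\to(f_\infty,\omega_\infty\ones)$ as
    $t\to\infty$. If $p$ is constant, this equilibrium is globally
    asymptotically stable in the state space $x(0)+\Sub$.
  \item\label{it:idle} $u_i(t)=0$ whenever $i\in\Iu$ and
    $\thrmin<\omega_i(t)<\thrmax$.
  \item\label{it:off} $u(t)=0$ for all sufficiently large $t$.
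  \item\label{it:safe} If $x(0)\in\Gamma$ and
    Assumption~\ref{as:forecast} holds, then $x(t)\in\Gamma$ for all
    $t\ge0$.
  \item\label{it:feas} Under the hypotheses of~\ref{it:safe}, if the
    forecasts are uniformly bounded and $T\le\bar T$, then the
    reference is feasible for $Q_{cvx}$ at every $t\ge0$. The second
    line of~\eqref{eq:feedback} is then never used.
  \end{enumerate}
  Here $\bar T>0$ depends only on the network, the design parameters
  other than $T$, the injection $p$, the state $x(0)$, and the bound
  on the forecasts.
\end{theorem}

\begin{proof}
  In both lines of~\eqref{eq:feedback}, $u(t)$ is the first input of a
  prediction that satisfies~\eqref{eq:pattern}. Since
  $\hat\omega^\rf(0)=\omega(t)$, the case $k=0$ of~\eqref{eq:pattern}
  gives~\eqref{eq:sign}, and hence~\ref{it:idle}.
  Lemma~\ref{le:stability} gives convergence. For constant $p$, it
  also gives $\|x(t)-x_\infty\|_e\le\|x(0)-x_\infty\|_e$, which
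  completes~\ref{it:conv}. By~\eqref{eq:interior} and convergence,
  each $\omega_i$ with $i\in\Iu$ eventually stays in its dead band.
  So~\ref{it:idle} implies~\ref{it:off}.

  For~\ref{it:safe}, we claim that each $i\in\Iw$ satisfies
  \begin{equation}\label{eq:inward}
    \begin{aligned}
      v_i(0)+u_i(t)&\le0\quad\text{if }\omega_i(t)>\wmax,\\
      v_i(0)+u_i(t)&\ge0\quad\text{if }\omega_i(t)<\wmin,
    \end{aligned}
  \end{equation}
  where $v(0)$ is computed at time $t$. Let $\omega_i(t)>\wmax$, the
  other case being symmetric. In the first line
  of~\eqref{eq:feedback}, the sum equals
  $M_i(\hat\omega_i^*(1)-\omega_i(t))/T$, which is negative
  by~\eqref{eq:safe}. In the second line, it is at most
  $\bar h_i(\omega_i(t))<0$. This proves the claim.

  By Assumption~\ref{as:forecast}, the sum in~\eqref{eq:inward} equals
  $M_i\dot\omega_i(t)$ almost everywhere. If $\omega_i(t_1)>\wmax$,
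  let $t_0$ be the last time before $t_1$ at which $\omega_i=\wmax$.
  Then $\dot\omega_i\le0$ almost everywhere on $(t_0,t_1)$, so
  $\omega_i(t_1)\le\wmax$, a contradiction. The same argument gives
  $\omega_i\ge\wmin$.

  For~\ref{it:feas}, note that~\eqref{eq:budget} confines the state to
  the ellipsoid $\|x-x_\infty\|_e\le r$, which depends on neither $T$
  nor the solution. Choose $R$ to bound $\|\cdot\|_\infty$ on this
  ellipsoid and on all forecast values. Let $\bar T$ be the largest
  $T\le\tilde t$ that satisfies~\eqref{eq:period} for all $i\in\Iw$.
  It is positive by~\eqref{eq:gap}. By~\ref{it:safe},
  Proposition~\ref{prop:feasible} applies at every $t$ when
  $T\le\bar T$.
\end{proof}

\begin{remark}\thmtitle{Relation to the original statement}
  Items \ref{it:conv}--\ref{it:safe} contain the four assertions
  of~\cite[Theorem~5.1]{ZC18}. That theorem takes $T$ small in order
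  to make the reference feasible. Proposition~\ref{prop:feasible}
  provides this at any given time and safe state with no further
  hypothesis, and~\ref{it:feas} makes the choice uniform in time.
  Asymptotic stability has to be read within $x(0)+\Sub$. This is the
  whole space if $\mathcal{G}$ is a tree. If $\mathcal{G}$ has a
  cycle, adding an arbitrarily small circulating flow to $f_\infty$
  produces another equilibrium.
\end{remark}

\subsection{Distributed control}
Following~\cite{ZC18}, take finitely many induced subgraphs of
$\mathcal{G}$, called regions, such that each bus of $\Iu$ lies in
exactly one of them. Each region computes~\eqref{eq:feedback} for its
own subgraph. In doing so, it adds to the forecast at each of its
buses the net flow arriving there from outside the region, frozen at
its current value. The next result
contains~\cite[Proposition~5.3]{ZC18}.

\begin{proposition}\thmtitle{Stability and frequency invariance of the
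    distributed closed loop}
  Theorem~\ref{thm:main} holds, with the same hypotheses, for the
  regional controller. Item~\ref{it:feas} then refers to all the
  regional programs.
\end{proposition}

\begin{proof}
  The added flow makes the regional value of $v_i(0)$ equal to the
  centralized one. So~\eqref{eq:sign} and~\eqref{eq:inward}, derived
  within each region, hold for the whole network. The proof of
  \ref{it:conv}--\ref{it:safe} used nothing else about the feedback.
  With $R$ as in the proof of~\ref{it:feas}, regional states and
  forecasts are bounded by $(m+1)R$. Apply
  Proposition~\ref{prop:feasible}, whose proof does not use
  connectedness, to each region, and take the smallest of the
  resulting periods.
\end{proof}

\section{Examples and well-posedness}

Nothing in this section is needed for the proofs above. Two examples
explain the hypothesis of Theorem~\ref{thm:main}\ref{it:feas} and the
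definition of the feedback outside $\Gamma$. Both use a single
targeted bus with $M=E=1$, dead band $(-1,1)$, safe interval $[-2,2]$,
$\omega(0)=0$, and any $T\le\min\{1,\tilde t/2\}$.

\begin{example}\thmtitle{Unbounded forecasts}
  Let $p\equiv0$ and $p_t^{fcst}(\tau)=t(\tau-t)$.
  Assumptions~\ref{as:injection} and~\ref{as:forecast} hold, and
  $\omega\equiv0$. Since $\hat\omega^\rf(0)=\hat\omega^\rf(1)=0$,
  constraint~\eqref{eq:pattern} forces $\hat u(0)=\hat u(1)=0$. Hence
  $\hat\omega(2)=tT^2$, and $Q_{cvx}$ is infeasible for $t>2/T^2$. The
  bound on the forecasts thus cannot be dropped from~\ref{it:feas}.
\end{example}

\begin{example}\thmtitle{Incorrect current forecast}
  Let $p=4$ on $[0,1)$ and $p=0$ afterwards, and let all forecasts be
  zero. On $\Gamma$ the reference input is zero and feasible, hence
  optimal. A solution that stayed in $\Gamma$ would therefore have
  $\omega(1)=4(1-e^{-1})>2$, which is impossible. So without
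  Assumption~\ref{as:forecast} the state can leave $\Gamma$, the set
  on which~\cite{ZC18} poses its program. Our proof of
  \ref{it:conv}--\ref{it:off} covers every extension of the controller
  that respects~\eqref{eq:sign}.
\end{example}

\begin{remark}\thmtitle{Existence of solutions}
  Existence and uniqueness of the solution are hypotheses
  in~\cite[Lemma~4.1]{ZC18} and~\cite[Lemma~3.1]{ZC21}. We have not
  used uniqueness, and we do not prove existence
  for~\eqref{eq:feedback} itself. Existence does hold in the relaxed
  sense usual for switching feedback, provided that
  $\hat P=(\hat p(0),\dots,\hat p(N-1))$ is measurable and locally
  bounded in $t$.

  To see this, write~\eqref{eq:feedback} as $u=\kappa(\xi)$ with
  $\xi=(x,\hat P)$. The minimizer of $Q_{cvx}$ is the least-cost
  solution of its active constraints taken as equalities, so it is
  given by one of finitely many affine functions of $\xi$. Also,
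  $|\hat u_i^\rf(0)|\le|v_i(0)|+\bar\gamma_i+\underline\gamma_i$ for
  $i\in\Iw$. Thus $\kappa$ grows at most linearly. So does its
  Krasovskii regularization
  \[
    \mathcal{K}(\xi)\triangleq\bigcap_{\varepsilon>0}
    \overline{\operatorname{co}}\,
    \{\kappa(\xi'):\|\xi'-\xi\|_\infty<\varepsilon\},
  \]
  which is upper semicontinuous with nonempty compact convex values.
  An inclusion $\dot x\in F(t,x)$ with such values has a solution on
  $[0,\infty)$ from every initial state if $F$ is measurable in $t$,
  upper semicontinuous in $x$, and bounded by $c(t)(1+\|x\|_\infty)$
  with $c$ locally integrable~\cite[Section~5]{D92}.
  Hence~\eqref{eq:system} has solutions with
  $u(t)\in\mathcal{K}(x(t),\hat P(t))$. Conditions~\eqref{eq:sign}
  and~\eqref{eq:inward} are non-strict linear inequalities in
  $(\xi,u)$, imposed on open sets of $\xi$, so they pass from $\kappa$
  to $\mathcal{K}$. Items \ref{it:conv}--\ref{it:safe} therefore hold
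  for these solutions too.
\end{remark}

\section{Conclusions}

We have reproved the stability and frequency invariance theorem
of~\cite{ZC18}, and its distributed version, under the original
hypotheses. The optimization enters the closed-loop argument only
through two sign conditions on its first input, so the cost can be
changed without affecting that argument. Feasibility reduces to an
induction on the prediction step. The convergence proof relies on
linearity, and adapting it to the nonlinear flows of~\cite{ZC21} is a
natural next question.

\end{document}
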